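# Smooth Time-Invariant Uncertainty Estimators Can Need Exponential Gain under Convex Input Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimator-based control barrier functions (CBFs) rely on a bound for the estimation error. We determine how small this bound can be, in the worst case, for a fully actuated integrator started at rest whose constant input matrix is unknown. The matrix lies in a compact convex set of invertible matrices with condition number at most $\kappa$. We measure a design by the product of its error gains from the disturbance rate and from measurement noise. This product is at most 2 for a first-order estimator with an exact model. For four or more inputs, we construct sets on which it is $e^{\Omega(\kappa)}$ for every time-invariant compensator that is $C^1$ near its rest point, whatever its nominal model and order. A bank of $O(\kappa)$ first-order estimators achieves $e^{O(\kappa)}$ on every such set. For a fixed number of inputs, its order is also optimal in the worst case, up to a constant factor. A Lipschitz compensator that is not differentiable at rest achieves $O(\kappa^3)$. In a half-space avoidance problem with bounded inputs, the result gives an exponential gap in safety clearance between linear and nonsmooth compensation.

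## I. Introduction

A CBF safety filter [3] needs a model, and an uncertainty estimator can correct that model online. Daş, Wei, and Burdick [1] applied this idea to multi-input systems whose uncertainty depends on the input, and [2] added measurement noise and unmatched terms. Their error bounds do not grow with the input uncertainty, provided that the lumped uncertainty has a known rate bound. That rate, however, contains the derivative of the input, which the estimator itself generates. We ask what remains possible when only the external disturbance has a rate bound and the estimator may be redesigned freely.

For one input, a disturbance observer tolerates any bounded range of gains of known sign [4]. The natural analogue for several inputs is a convex set of invertible matrices. Blanchini et al. [8] showed that a nonlinear integral law handles every polytope of this kind for static plants, whereas linear integral control is subject to an eigenvalue condition [5].

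Several limitations of linear robust control are known. Nonlinear feedback can succeed where linear feedback fails for quadratic stabilization [6] and for time-varying plants [7]. It can also do so for nonconvex sets of discrete-time plants, such as two plants with opposite input signs [9]. Controller memory helps in simultaneous stabilization [10], and stable compensators can need unbounded order [12]. These results do not quantify the cost of linearity for a constant input matrix in a convex invertible set. There, as we show, a linear solution always exists.

We find the worst-case order of that cost. With at least four inputs and condition number $\kappa$, smooth time-invariant compensation can require a gain product $e^{\Omega(\kappa)}$ and, for a fixed number of inputs, order $\Omega(\kappa)$ (Theorem 1). Copies of the estimator of [1] attain both rates (Theorem 2). Dropping differentiability reduces the product to $O(\kappa^3)$ (Theorem 3). To our knowledge, these bounds and the convex set behind them are new. The use of half-plane function theory for real parametric uncertainty goes back to work such as [11].

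Section II gives preliminaries, and Section III constructs the uncertainty set. Section IV analyzes estimators on that set. Section V proves the main results, Section VI applies them to a safety filter, and Section VII concludes.

## II. Preliminaries

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|z\|_\infty=\sup_{t\ge0}\|z(t)\|$. The peak gain of a linear system is the gain induced by $\|\cdot\|_\infty$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### A. Control Barrier Functions

Suppose that $\dot x=v+e$, where $v$ is a commanded velocity and $\|e\|_\infty\le\sigma$. For $\alpha>0$, the constraint
$$\frac{\partial h}{\partial x}v\ge-\alpha h(x)+\sigma\Big\|\frac{\partial h}{\partial x}\Big\| \tag{1}$$
gives $\dot h\ge-\alpha h$, so the set $\{h\ge0\}$ is forward invariant [1, Corollary 2]. The error bound $\sigma$ therefore sets the conservatism of the filter.

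### B. Model Uncertainty

We consider
$$\dot x=Gu+d(t),\qquad y=x+n(t),\qquad x,u\in\mathbb R^m. \tag{2}$$
The disturbance $d$ is Lipschitz with $d(0)=0$. The noise $n$ is bounded and continuous.

**Assumption 1.** The matrix $G$ is constant and belongs to a known compact convex set $\mathcal G$ of invertible real matrices.

The condition number of the set is
$$\kappa(\mathcal G)=\max_{G\in\mathcal G}\|G\|\cdot\max_{G\in\mathcal G}\|G^{-1}\|.$$

With an invertible nominal matrix $\hat G$, the lumped uncertainty is $\Delta=(G-\hat G)u+d$. For a positive diagonal $\Lambda$, the estimator and compensation law of [1, Method 1] are
$$\hat\Delta=\Lambda y-\xi,\qquad \dot\xi=\Lambda(\hat Gu+\hat\Delta),\qquad u=\hat G^{-1}(v-\hat\Delta). \tag{3}$$
The estimation error $e=\Delta-\hat\Delta$ equals $\dot x-v$. The latter expression makes sense for any design.

**Definition 1 (Compensator).** A *compensator of order $N$* is a system
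$$\dot\xi=F(\xi,y,v),\qquad u=H(\xi,y,v),\qquad \xi\in\mathbb R^N,$$
where $F$ and $H$ are locally Lipschitz and vanish at the origin. It is *smooth* if $F$ and $H$ are $C^1$ near the origin. Its error is $e=\dot x-v$.

**Definition 2 (Gains).** A compensator has *gains* $(\gamma,\lambda)$ on $\mathcal G$ if, for every $G\in\mathcal G$ and all $d,n$, the solution with $v=0$, $x(0)=0$, $\xi(0)=0$ exists for all time and satisfies
$$\|e\|_\infty\le\gamma\|\dot d\|_\infty+\lambda\|n\|_\infty. \tag{4}$$

If $\mathcal G=\{\hat G\}$ and $\Lambda=\ell I$, then (3) has gains $(1/\ell,2\ell)$. In general, speeding up a compensator by a factor $\ell$ changes its gains to $(\gamma/\ell,\lambda\ell)$. For $\|\dot d\|_\infty\le\delta_L$ and $\|n\|_\infty\le\delta_n$, the best resulting bound in (4) is
$$2\sqrt{\gamma\lambda\,\delta_L\delta_n}.$$
The product $\gamma\lambda$ is thus the quantity that bandwidth tuning cannot improve. It is also unaffected by scaling $\mathcal G$, since a scalar factor can be absorbed into $u$.

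## III. Problem Statement and Motivation

We seek the least achievable $\gamma\lambda$, in the worst case over sets with $\kappa(\mathcal G)\le\kappa$. All lower bounds come from one family in dimension four.

For a symmetric $2\times2$ matrix $B$, define the skew-symmetric matrix
$$A(B)=\begin{bmatrix}0&-B\\B&0\end{bmatrix}.$$
Take the four orthogonal projectors
$$B_1=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad B_2=I-B_1,\quad B_3=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad B_4=I-B_3.$$
Set $A_j=A(B_j)$ and $(\tau_1,\tau_2,\tau_3,\tau_4)=(1,1,-1,-1)$. The planes $V_j=\ker A_j$ give two orthogonal decompositions,
$$\mathbb R^4=V_1\oplus V_2=V_3\oplus V_4.$$
Define
$$\mathcal G_\epsilon=\operatorname{conv}\{A_j+\tau_j\epsilon I:1\le j\le4\}+\{W:W^T=-W,\ \|W\|\le\tfrac1{10}\}. \tag{5}$$
Its center is $G_0=A(I/2)$, all of whose singular values equal $1/2$.

**Lemma 1.** For $0<\epsilon\le3/10$, every $G\in\mathcal G_\epsilon$ is invertible, with $\|G\|\le4/3$ and $\|G^{-1}\|\le\max\{3/\epsilon,40\}$.

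*Proof.* Write $G=A(B)+W+\tau\epsilon I$, where $B=\sum\theta_jB_j$ and $\tau=\sum\theta_j\tau_j$ for convex weights $\theta_j$. The eigenvalues of $B$ are $(1\pm b)/2$, where
$$b^2=(\theta_1-\theta_2)^2+(\theta_3-\theta_4)^2\le(1+\tau^2)/2.$$
Skew-symmetry gives
$$\|Gw\|^2=\|(A(B)+W)w\|^2+\tau^2\epsilon^2\|w\|^2,$$
which proves the bound on $\|G\|$. If $|\tau|\ge1/3$, then $\|Gw\|\ge\epsilon\|w\|/3$. Otherwise $b\le3/4$, and $\|Gw\|\ge(\frac18-\frac1{10})\|w\|$. ∎

**Example 1.** Let $\epsilon=3/10$, so that $\kappa(\mathcal G_\epsilon)<54$. The matrices $G_j=A(B_j-I/10)+\tau_j\epsilon I$ belong to $\mathcal G_\epsilon$. Identifying $tI+A(B)$ with the complex matrix $tI+iB$ gives
$$G_1^{-1}+G_2^{-1}=\Big(\frac{10}{3-i}+\frac{10}{3+9i}\Big)I=\frac{10}3I,\qquad G_3^{-1}+G_4^{-1}=-\frac{10}3I.$$
Hence $\sum_j\operatorname{tr}(G_jK)^{-1}=0$ for every invertible real $K$. Some $G_jK$ must therefore have an eigenvalue with nonpositive real part.

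For (3) with $v=n=0$, we have $\dot e=-G\hat G^{-1}\Lambda e+\dot d$. Thus, for *every* $\hat G$ and $\Lambda$, some $G_j$ and an arbitrarily small sinusoidal disturbance make $e$ unbounded. The rate bound on $\Delta$ assumed in [1] cannot hold for that closed loop.

Method 2 of [1] places the estimate in the CBF constraint instead. For $h(x)=a^Tx$, zero nominal input, and no input limits, its quadratic program returns a nonnegative multiple of $\hat G^Ta$. By the eigenvalue property above, there are $j$ and $a\ne0$ with $a^TG_j\hat G^Ta\le0$. Then $\dot h\le a^Td$, so a persistent disturbance violates safety regardless of the estimate.

This example rules out retuning. We next examine what additional estimator dynamics can achieve.

## IV. Uncertainty Estimator

For a real proper rational controller $u=-K(s)y$, put
$$U_G=K(sI+GK)^{-1},\qquad S_G=I-GU_G.$$
With zero initial states, the Laplace transforms satisfy
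$$u=-U_G(d+sn),\qquad sx=S_Gd-sGU_Gn. \tag{6}$$

**Lemma 2.** Suppose that a smooth compensator has gains $(\gamma,\lambda)$ on $\mathcal G$, and let $u=-K(s)y$ be its linearization with $v=0$. For every $G\in\mathcal G$, the function $U_G$ has no poles in $\operatorname{Re}s>0$, and
$$\|S_G(s)\|\le\gamma s,\qquad \|GU_G(s)\|\le\lambda/s\qquad(s>0). \tag{7}$$

*Proof.* Apply (4) to $(\theta d,\theta n)$, divide by $\theta$, and let $\theta\downarrow0$ on each finite time interval. Differentiable dependence on parameters shows that the linearization satisfies (4).

Let $w$ be a unit vector. For $d=0$ and $n\equiv w$, the error is bounded by $\lambda$ and has transform $-GU_Gw$. For $d=tw$ and $n=0$, it is bounded by $\gamma$ and has transform $S_Gw/s^2$. The transform of a signal bounded by $b$ is holomorphic in $\operatorname{Re}s>0$ and has norm at most $b/\operatorname{Re}s$. ∎

For the rest of this section, fix $r=1/40$ and $0<\epsilon\le r$, and write $U=U_{G_0}$ and $S=S_{G_0}$. Call $K$ *admissible* if:

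- $U_G$ has no poles in $\operatorname{Re}s>0$ for any $G\in\mathcal G_\epsilon$;
- $S(s)\to0$ as $s\downarrow0$.

Along the positive axis, $S$ must travel from $0$ to $I$. We will show that during the first part of this path it moves only $O(\epsilon)$ each time $s$ doubles.

**Lemma 3.** Let $K$ be admissible and $G\in\mathcal G_\epsilon$. Then $p_G=\det(I+(G-G_0)U)$ satisfies
$$0<p_G(s')\le2^8p_G(s)\qquad(0<s\le s'\le2s).$$

*Proof.* The matrix $I+(G-G_0)U$ has inverse $I+(G_0-G)U_G$. Both are holomorphic in $\operatorname{Re}s>0$, so $p_G$ has no zeros there. By convexity, the same holds with $G_0+t(G-G_0)$ in place of $G$, for $0\le t\le1$.

It follows that the eigenvalues $\nu_1,\dots,\nu_4$ of $(G-G_0)U(s)$ satisfy $1+\nu_j\notin(-\infty,0]$. Using principal logarithms, set
$$\Phi(s)=\sum_{j=1}^4\operatorname{Log}(1+\nu_j(s)).$$
This is a continuous logarithm of $p_G$, and is therefore holomorphic. It is real for $s>0$, and $|\operatorname{Im}\Phi|<4\pi$.

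Thus $\operatorname{Re}e^{\Phi/8}$ is a positive harmonic function that equals $p_G^{1/8}$ on the positive axis. Harnack's inequality in the half-plane gives $p_G(s')^{1/8}\le(s'/s)\,p_G(s)^{1/8}$. ∎

**Lemma 4.** For every admissible $K$, there is $s_*>0$ such that $\|S(s_*)\|\ge r$, $\|U(s_*)\|\ge1$, and
$$\|S(s')-S(s)\|\le C\epsilon\qquad(0<s\le s'\le\min\{2s,s_*\}). \tag{8}$$
Moreover, $\|S(\omega_0)\|\ge r/2$ for some $0<\omega_0\le2e^{-c/\epsilon}s_*$.

*Proof.* We have $U(0+)=G_0^{-1}$ and $U(\infty)=0$. Hence there is a first $s_*>0$ at which $M=U^{-1}-G_0$ has norm $r$. On $[0,s_*]$, the real matrix $M$ is continuous, with $M(0)=0$ and $\|M\|\le r$.

The singular values of $G_0+M$ lie in $[\frac12-r,\frac12+r]$. Since $U=(G_0+M)^{-1}$ and $S=MU$, the two bounds at $s_*$ follow. Also $p_G=\det(G+M)/\det(G_0+M)$. Lemma 3 therefore gives
$$0<\det(G+M(s'))\le C\det(G+M(s)) \tag{9}$$
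for every $G\in\mathcal G_\epsilon$ and all $s,s'$ as in (8). Write $M=Y+Z$, with $Y$ symmetric and $Z$ skew-symmetric.

*Step 1: sign constraints.* We claim that on $[0,s_*]$,
$$\epsilon+\tau_jw^TYw>0\qquad\text{if }\|w\|=1,\ \|A_jw\|\le\tfrac1{20}. \tag{10}$$
This holds at $s=0$. If it fails later, the left side vanishes at some $s$. At that point, $b=(A_j+\tau_j\epsilon I+M)w$ is orthogonal to $w$, and
$$\|b\|\le\tfrac1{20}+\epsilon+r\le\tfrac1{10}.$$
The skew-symmetric matrix $W=wb^T-bw^T$ has norm $\|b\|$ and satisfies $Ww=-b$. Thus $G=A_j+\tau_j\epsilon I+W$ lies in $\mathcal G_\epsilon$, and $(G+M)w=0$. This contradicts (9).

*Step 2: the symmetric part is small.* Put $Y'=Y+\epsilon I$. Summing (10) over orthonormal bases of $V_3$ and $V_4$ gives $\operatorname{tr}Y'<8\epsilon$. By (10), the form $w^TY'w$ is nonnegative on $V_1$ and $V_2$. It is therefore at most $8\epsilon$ at each unit vector $w$ in either plane.

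Fix such a $w\in V_j$, a unit vector $z$, and $t=1/30$. Since
$$\|A_j(w-tz)\|\le t\le\|w-tz\|/20,$$
inequality (10) applies in the direction $w-tz$. It yields
$$0\le8\epsilon-2t\,z^TY'w+t^2\|Y'\|.$$
Thus $\|Y'w\|\le120\epsilon+\|Y'\|/60$. As $V_1$ and $V_2$ are orthogonal complements, $\|Y'\|$ is at most $\sqrt2$ times this bound. Consequently,
$$\|Y'\|\le C\epsilon\qquad\text{on }[0,s_*]. \tag{11}$$

*Step 3: the skew part moves slowly.* For a skew-symmetric $4\times4$ matrix $X$, we have $\det X=\operatorname{Pf}(X)^2$, where
$$\operatorname{Pf}(X)=X_{12}X_{34}-X_{13}X_{24}+X_{14}X_{23}.$$
For symmetric $E$, transposition gives $\det(X+E)=\det(X-E)$. This polynomial has no term linear in $E$. Hence, for $X$ and $E$ bounded by absolute constants,
$$|\det(X+E)-\operatorname{Pf}(X)^2|\le C\|E\|^2. \tag{12}$$

Let $\mathcal X$ be the set of singular skew-symmetric matrices with $\|X-A_1\|\le1/20$. Fix $s,s'$ as in (8), and put $D=Z(s')-Z(s)$. For each $X\in\mathcal X$, the matrix $G=X-Z(s)+\epsilon I$ lies in $\mathcal G_\epsilon$, and
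$$G+M(s)=X+Y'(s),\qquad G+M(s')=X+D+Y'(s').$$
By (11) and (12), the first determinant is at most $C\epsilon^2$. By (9), so is the second. Applying (12) again gives
$$|\operatorname{Pf}(X+D)|=|\beta(X,D)+\operatorname{Pf}(D)|\le C\epsilon\qquad(X\in\mathcal X), \tag{13}$$
where $\beta$ is the nondegenerate bilinear form obtained by polarizing $\operatorname{Pf}$.

Since $A_1$ has rank two, $\mathcal X$ contains $ab^T-ba^T$ for all $(a,b)$ in a nonempty open set. An affine function that vanishes on $\mathcal X$ vanishes on this polynomial family for all $a,b$. It then vanishes on all skew-symmetric matrices. We can therefore fix seven affinely independent members of $\mathcal X$, independently of $\epsilon$ and $K$.

Taking differences of (13) at these seven matrices bounds $\beta(\cdot,D)$ by $C\epsilon$ on a fixed basis. Hence $\|D\|\le C\epsilon$. Together with (11), this gives $\|M(s')-M(s)\|\le C\epsilon$. Now (8) follows from
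$$S(s')-S(s)=G_0U(s')\,(M(s')-M(s))\,U(s).$$

Finally, with $C$ as in (8), take $k=\lfloor r/(2C\epsilon)\rfloor$ and $\omega_0=2^{-k}s_*$. Then $\|S(\omega_0)\|\ge r-Ck\epsilon\ge r/2$. ∎

## V. Main Results

### A. Lower Bounds

**Theorem 1.** There is an absolute constant $c>0$ with the following property. For every $m\ge4$ and $\kappa\ge160$, some set $\mathcal G$ satisfies Assumption 1 and $\kappa(\mathcal G)\le\kappa$, and every smooth compensator of order $N$ with finite gains $(\gamma,\lambda)$ on $\mathcal G$ obeys
$$\gamma\lambda\ge c\,e^{c\kappa},\qquad N+m\ge c\kappa.$$

*Proof.* First let $m=4$. Take $\mathcal G=\mathcal G_\epsilon$ with $\epsilon=4/\kappa$. Lemma 1 bounds its condition number, and Lemma 2 shows that the linearized controller is admissible.

Lemma 4 and (7) give
$$\frac12\le\|G_0U(s_*)\|\le\frac\lambda{s_*},\qquad \frac r2\le\gamma\omega_0\le2\gamma e^{-c/\epsilon}s_*.$$
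Hence $\gamma\lambda\ge(r/8)e^{c/\epsilon}$.

For the order bound, we use the rank property of Loewner matrices [13]. Choose unit vectors $w_1,w_2$ such that $f=w_1^TSw_2$ satisfies $f(s_*)\ge r$. This proper rational function has degree at most $N+4$, has no positive poles, and tends to zero as $s\downarrow0$. For $s_i=2^{-i}s_*$, inequality (8) gives
$$|f(s_i)-f(s_j)|\le C\epsilon|i-j|.$$
The increments $f(s_i)-f(s_{i+1})$, $i\ge0$, sum to at least $r$. There is therefore a finite set $\mathcal I$ of indices of the same parity whose increments sum to at least $r/4$. Define
$$L_{ij}=\sqrt{s_is_{j+1}}\;\frac{f(s_i)-f(s_{j+1})}{s_i-s_{j+1}},\qquad i,j\in\mathcal I.$$

The diagonal entries are $\sqrt2$ times the increments, so $\operatorname{tr}L\ge r/4$. With $l=|i-j-1|\ge1$, we have
$$|L_{ij}|\le\frac{C\epsilon\,l}{2^{l/2}-2^{-l/2}}.$$
All absolute row and column sums are thus at most $C\epsilon$, and $\|L\|\le C\epsilon$.

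In a minimal realization $f(s)=f(\infty)+c_f^T(sI-A_f)^{-1}b_f$, the divided difference in $L_{ij}$ equals
$$-c_f^T(s_iI-A_f)^{-1}(s_{j+1}I-A_f)^{-1}b_f.$$
Hence $\operatorname{rank}L\le N+4$, and
$$r/4\le\operatorname{tr}L\le\operatorname{rank}(L)\,\|L\|\le C\epsilon(N+4).$$

For $m>4$, use $\{\operatorname{diag}(G,I_{m-4}):G\in\mathcal G_\epsilon\}$, and restrict $d$ and $n$ to the first four coordinates. The compensator and the remaining integrators together form a smooth compensator for $\mathcal G_\epsilon$. It has order $N+m-4$ and the same gains. ∎

### B. A Matching Bank of Estimators

In both constructions below, scale $\mathcal G$ so that $\max\|G\|=1$ and $\max\|G^{-1}\|=\kappa=\kappa(\mathcal G)$.

Fix any $\hat G\in\mathcal G$. Let $k=\lceil20\kappa\rceil$ and $\ell_j=1+2^j$ for $1\le j\le k$. Average $k$ copies of the estimator in (3):
$$\hat\Delta_j=\ell_jy-\xi_j,\qquad \dot\xi_j=\ell_j(\hat Gu+\hat\Delta_j),\qquad u=\hat G^{-1}\Big(v-\frac1k\sum_{j=1}^k\hat\Delta_j\Big). \tag{14}$$
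Geometric pole spacing is a familiar way to keep the phase of a filter nearly constant [14].

**Theorem 2.** For every $m$ and every $\mathcal G$ satisfying Assumption 1, the linear compensator (14) has order $m\lceil20\kappa\rceil$ and gains with $\gamma\lambda\le e^{C\kappa}$.

*Proof.* Put
$$q(s)=\frac1k\sum_{j=1}^k\frac{\ell_j}{s+\ell_j},\qquad R=(1-q)\hat G+qG.$$
With $v=0$, the loop equation is $Ru=-q(d+sn)$. Therefore
$$e=\frac{1-q}{s}\,\hat GR^{-1}\dot d-sq\,GR^{-1}n. \tag{15}$$

For $\operatorname{Re}s\ge-1$, set $z=s+1$ and $\omega=|\operatorname{Im}s|$, and write
$$\frac{\ell_j}{s+\ell_j}=\frac{2^j}{z+2^j}+\frac1{z+2^j}.$$
The first term has real part in $[0,1]$. Its imaginary part is at most $\min\{2^j/\omega,\omega/2^j\}$ in modulus, and these minima sum to at most 4. The moduli of the second terms sum to at most 1.

Thus $q$ is within $5/k$ of $[0,1]$. By convexity, $R$ is within $10/k\le1/(2\kappa)$ of a member of $\mathcal G$. So $\|R^{-1}\|\le2\kappa$ throughout $\operatorname{Re}s\ge-1$, and there
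$$\|R^{-1}-\hat G^{-1}\|=\|qR^{-1}(G-\hat G)\hat G^{-1}\|\le\frac{4\kappa^2\ell_k}{|s+2|}.$$

Let $\phi$ be the impulse response of $R^{-1}-\hat G^{-1}$. For a unit vector $a$, Cauchy–Schwarz and Plancherel's identity on $\operatorname{Re}s=-1$ give
$$\int_0^\infty\|\phi^Ta\|\,dt\le\Big(\frac12\int_0^\infty e^{2t}\|\phi^Ta\|^2dt\Big)^{1/2}\le2\kappa^2\ell_k.$$
The peak gain of $R^{-1}$ is therefore at most $3\kappa^2\ell_k$. The peak gains of $(1-q)/s$ and $sq$ are at most $1$ and $2\ell_k$. By (15), we obtain $\gamma\lambda\le18\kappa^4\ell_k^3\le e^{C\kappa}$. ∎

### C. A Nonsmooth Compensator

We use the separation argument behind the tuning law of [8]. For a unit vector $z$, the convex set $\{G^Tz:G\in\mathcal G\}$ has distance at least $1/\kappa$ from zero. Hence some unit vector $\phi_z$ satisfies $z^TG\phi_z\ge1/\kappa$ for all $G\in\mathcal G$.

The same vector gives the bound $1/(2\kappa)$ within distance $1/(2\kappa)$ of $z$. Combine finitely many of these vectors by a smooth partition of unity on the sphere, and extend positively homogeneously. This gives a globally Lipschitz map $\psi$ with
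$$\|\psi(z)\|\le\|z\|,\qquad z^TG\psi(z)\ge\frac{\|z\|^2}{2\kappa}\qquad(G\in\mathcal G). \tag{16}$$
For $\ell>0$ and $\mu=18\kappa\ell$, define a compensator with state $(\zeta,u)$:
$$\hat e=\mu(y-\zeta),\qquad \dot\zeta=v+\hat e,\qquad \dot u=-\ell\psi(\hat e). \tag{17}$$

**Theorem 3.** For every $m$ and every $\mathcal G$ satisfying Assumption 1, the compensator (17) has order $2m$ and gains $\gamma=5\kappa/\ell$ and $\lambda=576\kappa^2\ell$. Thus $\gamma\lambda=2880\kappa^3$.

*Proof.* Solutions exist globally because the dynamics are globally Lipschitz. On a finite time interval, let $\bar e$, $\bar w$, $\delta_L$, and $\delta_n$ be the suprema of $\|e\|$, $\|\hat e-e\|$, $\|\dot d\|$, and $\|n\|$. We have $e(0)=0$ and
$$\dot e=-\ell G\psi(\hat e)+\dot d,\qquad \hat e-e=-\frac1{s+\mu}\dot e+\frac{\mu s}{s+\mu}n. \tag{18}$$
It follows that
$$\bar w\le\frac{\ell(\bar e+\bar w)+\delta_L}{\mu}+2\mu\delta_n. \tag{19}$$
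Whenever $\|e\|\ge8\kappa\bar w$, (16) gives
$$e^TG\psi(\hat e)\ge\|\hat e\|\Big(\frac{\|\hat e\|}{2\kappa}-\bar w\Big)\ge\frac78\cdot\frac5{16}\cdot\frac{\|e\|^2}\kappa\ge\frac{\|e\|^2}{4\kappa}.$$
So $\|e\|$ decreases if, in addition, $\|e\|>4\kappa\delta_L/\ell$. Hence
$$\bar e\le\max\{8\kappa\bar w,\ 4\kappa\delta_L/\ell\}.$$
Substitution in (19) gives $\bar w\le5\delta_L/(9\ell)+72\kappa\ell\delta_n$. Therefore $\bar e\le5\kappa\delta_L/\ell+576\kappa^2\ell\delta_n$. ∎

### D. Discussion

Theorem 1 covers linear observers of any order and smooth time-invariant nonlinear observers. Its proof uses the values of $\gamma$ and $\lambda$ only at the perfectly conditioned plant $G_0$. The other plants enter only through the absence of unstable poles. Thus the exponential cost appears at the central plant itself.

The theorem requires (4) for arbitrarily small signals. It does not exclude smooth nonlinear designs that satisfy (4) up to an additive constant, or time-varying designs. The constant $c$ from our proof is very small, so the theorem describes growth rather than a numerical design limit.

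Some restriction on $m$ is necessary. For $m=2$, the separation argument preceding (16) provides orthogonal state and input coordinates in which $G_{11}\ge1/\kappa$ and $\det G\ge\kappa^{-2}$ throughout $\mathcal G$. Following the scaling idea of [15], take $\hat G=\operatorname{diag}(1,2\kappa)$ and $\Lambda=I$. Then $G\hat G^{-1}$ has norm at most 1, trace at least $1/(2\kappa)$, and determinant at least $1/(2\kappa^3)$. Its Schur form gives
$$\|e^{-G\hat G^{-1}t}\|\le(1+t)e^{-t/(4\kappa^3)}.$$
Hence (3) already has gains polynomial in $\kappa$. The case $m=1$ is immediate, and we do not settle $m=3$.

## VI. A Half-Space Avoidance Example

The gap also appears in the actual trajectories of a safety filter. Let $h(x)=a^Tx+\rho$, with $\|a\|=1$ and $\rho>0$. The nominal command $v_d=-\alpha(y+\rho a)$ steers toward the boundary point $-\rho a$.

Project $v_d$ onto the constraint (1), evaluated at $y$ with $\sigma=\alpha\rho$. The constraint is always active, and the filtered command is $v=-\alpha y$. The rest point $x=0$ has clearance $\rho$.

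Fix positive $\delta_b,\delta_L,\delta_n$. A compensator and a slope $\alpha>0$ *achieve* $(\rho,\bar u)$ if trajectories from rest satisfy $h(x(t))\ge0$ and $\|u(t)\|\le\bar u$ for all $t$. This must hold for every unit $a$, every $G\in\mathcal G$, and all signals with
$$\|d\|_\infty\le\delta_b,\qquad \|\dot d\|_\infty\le\delta_L,\qquad \|n\|_\infty\le\delta_n.$$
The closed loop does not depend on $a$, so the safety requirement is equivalent to $\|x\|_\infty\le\rho$.

**Corollary 1.**

(i) If a linear compensator and any slope $\alpha$ achieve $(\rho,\bar u)$ on $\mathcal G_\epsilon$, where $\epsilon\le1/40$, then
$$\rho\ge c\min\{\delta_bT,\ \delta_LT^2\},\qquad T=e^{c/\epsilon}\delta_n/\bar u.$$

(ii) For every set satisfying Assumption 1 and scaled as in Section V-B, the compensator (17) with suitable $\ell$ and $\alpha$ achieves
$$\rho=C\kappa^3\delta_n,\qquad \bar u=\kappa\delta_b+C\kappa^{5/2}\sqrt{\delta_L\delta_n}.$$

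*Proof.* (i) The filter and compensator together form a linear controller $u=-Ky$. Apply (6) with $d=0$ and constant noise of norm $\delta_n$. The input bound shows that no $U_G$ has a pole in $\operatorname{Re}s>0$, and that $\|U(s)\|\le\bar u/(\delta_ns)$ for $s>0$.

Next take $n=0$ and $d=\delta(1-e^{-\omega t})w$, where $\omega>0$, $\|w\|=1$, and $\delta=\min\{\delta_b,\delta_L/\omega\}$. The bound on $x$ gives
$$\|S(s)\|\le\frac{\rho\,s(s+\omega)}{\delta\omega}\qquad(s>0).$$
Thus $K$ is admissible, and Lemma 4 gives $s_*\le\bar u/\delta_n$. Setting $s=\omega=\omega_0$ yields
$$\rho\ge\frac r4\min\{\delta_b/\omega_0,\ \delta_L/\omega_0^2\},\qquad \frac1{\omega_0}\ge\frac T2.$$

(ii) Choose $\ell$ so that the gains of Theorem 3 satisfy $\gamma\delta_L=\lambda\delta_n$, and set $\alpha=1/(4\gamma)\le\mu$. Put $e'=\dot x+\alpha x$ and $d'=d+\alpha x$. Equations (18) hold for $e'$ and $d'$, with the noise filter replaced by $\mu(s+\alpha)/(s+\mu)$. Its peak gain is still at most $2\mu$, so the proof of Theorem 3 applies.

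On a finite time interval, let $\bar e=\sup\|e'\|$. Then $\alpha\|x\|\le\bar e$ and $\|\dot x\|\le2\bar e$. Hence
$$\bar e\le\gamma(\delta_L+2\alpha\bar e)+\lambda\delta_n,$$
which gives $\bar e\le4\lambda\delta_n=4\sqrt{\gamma\lambda\delta_L\delta_n}$. Finally, $\|x\|\le16\gamma\lambda\delta_n$ and $\|u\|\le\kappa(\delta_b+2\bar e)$. ∎

For example, take $\mathcal G_\epsilon$ with $\epsilon=4/\kappa$, and let $\delta_b=\delta_L=1$, $\delta_n=\kappa^{-4}$, and $\bar u=C\kappa$. As $\kappa$ grows, the nonsmooth design is safe with clearance $O(1/\kappa)$. Every linear compensator in this filter needs clearance $e^{\Omega(\kappa)}$.

## VII. Conclusions and Future Work

For an integrator with four or more inputs and a constant input matrix in a convex invertible set, the best worst-case gain product of smooth time-invariant compensation is $e^{\Theta(\kappa)}$. A bank of the estimators of [1] attains this rate, and a nonsmooth compensator reduces it to $O(\kappa^3)$. It remains open whether three inputs can force exponential growth, and how small the product can be for nonsmooth or time-varying compensators.
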